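\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\INIT}{\textup{INIT}}

\begin{document}

\title{Guard tolerances absorb errors in the dynamics\\ of generic hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Non-linear hybrid systems can be verified approximately over unbounded time if
their differential equations are perturbed. Simulation based methods instead
keep the equations and blur the mode transitions. We show that generically the
second approximation subsumes the first. We consider smooth hybrid automata in
dimension at least two, with compact invariants, threshold guards, no resets and
a bounded rate of switching. An automaton has \emph{guard shadowing} if every
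trajectory computed with a small local error $\eta$ stays forever within
$O(\eta)$ of an exact solution that misses the guards, invariants and
observation times by $O(\eta)$. We show that this requires tame modes, whose
only chain recurrent behavior inside the invariant consists of hyperbolic
equilibria. We then prove that it holds for an open and dense set of automata
with tame modes. The switched dynamics need be neither stable nor hyperbolic.
For polynomial automata with rational data the property can be certified
whenever it holds. It then makes unbounded LTL verification decidable up to a
tolerance, with the equations kept exact. For such an automaton and almost every
small tolerance, given by its digits, exact LTL model checking of the relaxed
automaton is in PSPACE. Finally, for generic automata with bounded dwell times
and a regular random switching law, a local error $\eta$ changes the law of the
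first $K$ transitions by only $O(K\eta)$ in total variation.
\end{abstract}

\section{Introduction}

A hybrid model of a biological or engineered process typically consists of a few
systems of non-linear ordinary differential equations (ODEs) and of thresholds
at which one system takes over from another. Exact verification of such models
is undecidable, so one must decide what to approximate. One tradition perturbs
the ODEs. This yields finite abstractions, but their counterexamples are in
general not solutions of the equations in the model. Gyori, Liu, Paul,
Ramanathan and Thiagarajan~\cite{gyori} proposed to leave the ODEs alone and to
treat the moments of the mode transitions as random. They verify bounded time
properties of the resulting Markov chain by simulation. They also observed that
this approximation is hard to compare with the $\delta$-perturbations
of~\cite{gao}, and suggested combining the two.

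At first sight, uncertainty about transitions is much the weaker notion. A
disturbance of the ODEs acts at all times and in all $n$ directions, whereas a
transition offers a single scalar, the time at which it is taken. Moreover
numerical errors may grow exponentially, so it is unclear whether a long
simulated run says anything about the exact system. We show that in a generic
automaton the transitions nevertheless account for every small error, over
infinite time and with a uniform constant.

Our standing assumptions are: (i)~the vector fields are smooth, $n\geq 2$, and
there are no resets; (ii)~invariants and guards are compact; (iii)~at most a
fixed number of transitions occur between successive observations. We write
$H^\eps$ for the automaton $H$ with its guards, invariants, initial set and
observation times relaxed by $\eps$. The ODEs of $H^\eps$ are those of $H$. We
say that $H$ has \emph{guard shadowing} if, for small $\eps$ and $\eta$, every
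trajectory of $H^\eps$ with local error $\eta$ is uniformly $C\eta$-close to an
error-free trajectory of $H^{\eps+C\eta}$ that takes the same transitions.

We first show that guard shadowing is equivalent to the absence of certain
bounded solutions of the adjoint equation (Theorem~\ref{thm:crit}). Our main
result, Theorem~\ref{thm:main}, assumes in addition that (iv)~the guards lie on
hypersurfaces, such as the thresholds $x_i=c$. It states that \emph{the automata
with guard shadowing form an open and dense subset of those with tame modes}. A
mode is tame, for instance, if it is always left in bounded time, or if it is
affine with a hyperbolic matrix. Tameness concerns each mode on its own and
places no stability or hyperbolicity condition on the switched dynamics. The
reason for the theorem is that $2n^2+2n+1$ successive switches generically
control all $n$ directions along \emph{every} trajectory, including those that
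graze a guard or run into themselves.

We draw two consequences. For a polynomial automaton with rational data and guard
shadowing, one can compute a finite transition system whose language lies between
those of $H^\eps$ and $H^{\eps+\delta}$, for small $\eps$ and $\delta$. Thus
$H^\eps\models\psi$ is decidable for each LTL formula $\psi$ and all small
$\eps>0$ but at most one (Section~\ref{sec:ltl}). Secondly, for generic automata
with bounded dwell times and a regular switching law, the Markov chain
approximation can be sampled up to horizon $K$ with $O(\log K)$ bits of
precision. The estimate from Gronwall's inequality calls for a number of bits
linear in $K$ (Section~\ref{sec:mc}).

\subsection{Related work}

Robust safety is decidable when the state or the dynamics may be
perturbed~\cite{franzle,asarin,ratschan}, and the space required is governed by
the precision~\cite{blanc}. Liu~\cite{liu} places a finite abstraction between
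two additive perturbations of a discrete time system and thereby handles LTL. Our
grid construction is of this kind. What is new is that the upper system has exact
dynamics. The $\delta$-decision procedures of~\cite{gao} concern bounded time.
Exact dynamics are retained in~\cite{girard} under incremental stability, and
in~\cite{abou} for proving robust reachability. On the other hand, reachability
for rectangular automata stays undecidable under a robust tube
semantics~\cite{hr}. The closest precedent we know for our main result concerns
timed automata with progress cycles, where vanishing guard enlargement and
vanishing clock drift give the same reachable set~\cite{puri,dewulf}. We know of
no earlier result of this kind for non-linear dynamics.

For diffeomorphisms, shadowing with a linear error bound is equivalent to
structural stability~\cite{pt}, which is not a dense property. Shadowing by the
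orbits of a nearby parameter value goes back to the study of tent
maps~\cite{cky}. Our proofs use several known ideas. Testing a linearization by
its bounded solutions is due to Sacker and Sell~\cite{sacker} and
Selgrade~\cite{selgrade}, and the passage to the non-linear problem is the
iteration of Graves~\cite{graves}. The dimension count for switches is dual to
the one in Takens' embedding theorem~\cite{takens}. Related generic rank
conditions for semilinear control systems appear in~\cite{bochi}. Orbits that
connect equilibria are treated as in the Kupka--Smale theorem~\cite{palis}.
Finally, random switching times are known to produce densities~\cite{bakhtin},
and couplings have been built from controllability, for example
in~\cite{shirikyan}. Pathwise convergence of simulations over a fixed horizon is
studied in~\cite{riedler}.

\section{Hybrid automata}

Fix $n\geq2$. We write $|\cdot|$ for the Euclidean norm and regard covectors as
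rows.

\begin{definition}
A hybrid automaton $H$ consists of
\begin{itemize}
\item a finite set $Q$ of modes, each with a $C^\infty$ vector field $F_q$ on
$\R^n$ and a compact invariant $I_q$;
\item a finite set of transitions $e\colon q\to q'$, each with a compact guard
$G_e$;
\item an initial mode $q_{in}$, a compact set $\INIT$, and an integer $B\geq1$.
\end{itemize}
It has \emph{threshold guards} if a finite union $S$ of smooth hypersurfaces
contains $G_e$ for every transition $e$ between distinct modes.
\end{definition}

The model of~\cite{gyori} has open guards and no invariants. Here guards acquire
their width from the tolerance $\eps$ introduced below.

Fix an open ball $\Omega$ containing all points within distance $1$ of the
invariants and of $\INIT$. Only these points will matter, so we multiply the
fields by a fixed computable cutoff and assume that they vanish outside $\Omega$.
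Let $\FF$ be the space of all such tuples $F=(F_q)_{q\in Q}$ with the $C^\infty$
topology. It is a separable Fr\'echet space. Words such as open, dense and
generic refer to $\FF$, with the other data held fixed. The flow of $F_q$ is
$\Phi_q(t,x)$. The letter $c$ denotes constants that can be computed from the
data of $H$ and from bounds on $F$, $DF$ and $D^2F$.

\subsection{Trajectories}

A \emph{step} is a triple $(\pi,p,d)$. Here $\pi=q^0\to\dots\to q^b$ is a path of
$0\leq b\leq B$ transitions, $p=(x,s)\in\R^{n+1}$ is a value with a time stamp,
and $d=(d_0,\dots,d_b)$ lists non-negative durations. The step starts from $x$ at
time $s$ and follows $F_{q^i}$ for time $d_i$, for $i=0,\dots,b$ in turn. We call
these pieces \emph{stays}. Let $T_\pi(p,d)\in\R^{n+1}$ be the final value
together with the final time.

For $0\leq\eps\leq1/2$, a step is \emph{$\eps$-legal at $j\in\Z$} if
\begin{itemize}
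\item its initial and final times are within $\eps$ of $j$ and $j+1$;
\item each stay remains within $\eps$ of the invariant of its mode;
\item each transition is taken within $\eps$ of its guard.
\end{itemize}

An \emph{$(\eps,\eta)$-trajectory} is a sequence of steps $(\pi_j,p_j,d_j)$,
indexed by an interval of integers, such that step $j$ is $\eps$-legal at $j$,
$\pi_{j+1}$ starts where $\pi_j$ ends, and
\[ |T_{\pi_j}(p_j,d_j)-p_{j+1}|\leq\eta . \]
Thus $\eta$ is a local error. Gronwall's inequality, applied to one step, shows
that bounded disturbances and errors in the vector fields are covered as well.

The \emph{trajectories of $H^\eps$} are the $(\eps,0)$-trajectories, and $H^0=H$.
A trajectory is \emph{complete} if it is indexed by $\Z$. It is a \emph{run} of
$H^\eps$ if it is indexed by $\mathbb N$ and starts in $q_{in}$ within $\eps$ of
$\INIT$. The word of a run lists the first modes of $\pi_0,\pi_1,\dots$. Let
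$L(\eps)$ be the set of these words. For an LTL formula $\psi$ over the modes,
$H^\eps\models\psi$ means that every word in $L(\eps)$ satisfies $\psi$.

\begin{definition}\label{def:shadow}
$H$ has \emph{guard shadowing} if there are $C,\eps_0>0$ with the following
property. For all $\eps,\eta\in[0,\eps_0]$ and every $(\eps,\eta)$-trajectory
$(\pi_j,p_j,d_j)_j$, finite or infinite, $H^{\eps+C\eta}$ has a trajectory
$(\pi_j,p'_j,d'_j)_j$ with
\[ |p'_j-p_j|\leq C\eta,\qquad |d'_{j,i}-d_{j,i}|\leq C\eta\,d_{j,i}
\qquad\text{for all } j,i. \]
\end{definition}

Since $p_j$ includes the time stamp, the corrections to the durations do not
accumulate into a drift.

\section{The shadowing criterion}\label{sec:crit}

A trajectory of $H$ traces out a continuous curve $x(t)$ with a piecewise
constant mode $q(t)$, which ignores stays of length zero. Its \emph{adjoint
equation} is
\[ \dot\lambda(t)=-\lambda(t)\,DF_{q(t)}(x(t)), \]
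with $\lambda$ continuous. If $\xi$ solves the variational equation then
$\lambda\xi$ is constant. In particular $\lambda(t)F_{q(t)}(x(t))$ is constant on
each stay. We call a non-zero solution $\lambda$ a \emph{singular covector} if
this quantity has the same value $h$ on all stays of positive length.
Equivalently,
\[ \lambda(t)\bigl(F_{q'}-F_q\bigr)(x(t))=0
\quad\text{whenever $q(\cdot)$ jumps from $q$ to $q'$ at time $t$.} \]
So $\lambda$ measures a deviation that no shift of the switching times can
correct to first order.

We also need a finite version of this notion. For step $j$ of an
$(\eps,\eta)$-trajectory, let $A_j$ and $E_j$ be the derivatives, at $\xi=0$ and
$v=0$, of
\[ T_{\pi_j}\bigl(p_j+\xi,\ (d_{j,i}(1+v_i))_i\bigr) \]
with respect to $\xi$ and $v$. Both $|A_j|$ and $|A_j^{-1}|$ are at most $c$.
Given a row $\Lambda=(\lambda,-h)\in\R^{n+1}$, let $\lambda(t)$ be the adjoint
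solution along the step with final value $\lambda$, and let $\lambda^{in}$ be its
initial value. Then
\begin{equation}\label{eq:adj}
\Lambda A_j=(\lambda^{in},-h),\qquad
\|\Lambda E_j\|_1=\int_{\text{step }j}\bigl|\lambda(t)F_{q(t)}(x(t))-h\bigr|\,dt .
\end{equation}
For a sequence of rows $\Lambda_j$ put
\[ r_j=|\Lambda_{j-1}-\Lambda_jA_j|+\|\Lambda_jE_j\|_1 , \]
where $\Lambda_j$, $\Lambda_jA_j$ and $\Lambda_jE_j$ are read as $0$ outside the
index interval.

For an integer $\nu\geq2$, a \emph{$\nu$-witness} is a
$(1/\nu,1/\nu)$-trajectory, indexed by a subinterval of $[-\nu,\nu]$ that
contains $0$, together with rows $\Lambda_j$ such that
\[ |\Lambda_0|=1,\qquad |\Lambda_j|\leq2\ \text{ for all $j$},\qquad
r_j\leq1/\nu\ \text{ for } |j|<\nu . \]

\begin{theorem}\label{thm:crit}
For every hybrid automaton $H$ the following are equivalent.
\begin{enumerate}
\item $H$ has guard shadowing.
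\item No complete trajectory of $H$ carries a bounded singular covector.
\item For some $\nu$ there is no $\nu$-witness.
\end{enumerate}
The set of $F\in\FF$ for which they hold is open in the $C^1$ topology.
\end{theorem}

\begin{proof}
\emph{(2) implies (3).} Suppose there is a witness for every $\nu$. Inside the
index interval we have $|\Lambda_{j-1}|\leq c|\Lambda_j|+r_j$ and
$|\Lambda_j|\leq c(|\Lambda_{j-1}|+r_j)$. Hence, if a fixed integer $k$ is
outside the interval and $\nu$ is large, then $1=|\Lambda_0|\leq c_k/\nu$ with
$c_k$ independent of $\nu$. So the intervals exhaust $\Z$. Along a subsequence
each $\pi_j$ stabilizes and $p_j,d_j,\Lambda_j$ converge. The limit is a complete
trajectory of $H$, with bounded rows, $\Lambda_0\neq0$ and all $r_j=0$. By
\eqref{eq:adj}, the rows have a common last entry $-h$ and their first parts join
into a bounded adjoint solution $\lambda$ with $\lambda F_{q(t)}=h$ almost
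everywhere. If $\lambda$ were zero then $h$ and $\Lambda_0$ would be zero too.
Thus $\lambda$ is singular.

\emph{(3) implies (1).} Let $\eps,\eta\leq1/\nu$, and first take a trajectory
indexed by $0,\dots,m-1$. For any rows and any $j$,
\begin{equation}\label{eq:local}
|\Lambda_j|\leq\tfrac12\max_{|i-j|\leq\nu}|\Lambda_i|+\nu\max_{|i-j|\leq\nu}r_i .
\end{equation}
Otherwise we would get a witness by dividing by $|\Lambda_j|$, shifting time by
$j$ and truncating. Iterating \eqref{eq:local} gives
$|\Lambda_j|\leq\nu\sum_{k\geq0}2^{-k}\sum_{|i-j|\leq(k+1)\nu}r_i$. Summing over
$j$,
\begin{equation}\label{eq:l1}
\sum_j|\Lambda_j|\leq\nu(8\nu+2)\sum_jr_j\leq C_1\sum_jr_j,\qquad C_1=9\nu^2 .
\end{equation}

Let $z=(\xi_0,\dots,\xi_m,v_0,\dots,v_{m-1})$, normed by the largest of the
$|\xi_j|$ and $|v_{j,i}|$. Put $p_m=T_{\pi_{m-1}}(p_{m-1},d_{m-1})$ and
\[ \mathcal G(z)_j=p_{j+1}+\xi_{j+1}
 -T_{\pi_j}\bigl(p_j+\xi_j,(d_{j,i}(1+v_{j,i}))_i\bigr),\qquad 0\leq j<m. \]
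The target is normed by the largest $|\mathcal G(z)_j|$. The derivative
$\mathcal L=D\mathcal G(0)$ has components $\xi_{j+1}-A_j\xi_j-E_jv_j$. The image
of the unit ball under $\mathcal L$ is compact and convex, and its support
function at $(\Lambda_j)_j$ is exactly $\sum_jr_j$. By \eqref{eq:l1} it contains
the ball of radius $1/C_1$. So every equation $\mathcal Ly=w$ has a solution with
$\|y\|\leq C_1\|w\|$.

We have $\|\mathcal G(0)\|\leq\eta$, and
$\|D\mathcal G(z)-\mathcal L\|\leq c\|z\|$ for $\|z\|\leq1$, with $c$ independent
of $m$. Put $\rho=2C_1\eta$ and take $\eps_0$ so small that $\rho\leq1/2$ and
$c\rho C_1\leq1/2$. Starting from $z_0=0$, solve
$\mathcal Ly_k=-\mathcal G(z_k)$ as above and set $z_{k+1}=z_k+y_k$. By
induction, $\|\mathcal G(z_k)\|\leq2^{-k}\eta$ and $\|z_k\|\leq\rho$. Hence the
$z_k$ converge to a zero of $\mathcal G$. The corrected steps fit together
exactly. Each has moved by at most $c\rho$, so they are $(\eps+C\eta)$-legal for
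a constant $C$ independent of $m$. For an infinite trajectory we apply this to
growing finite windows and pass to a convergent subsequence.

\emph{(1) implies (2).} Let $\lambda$ be a bounded singular covector on a
complete trajectory $(\pi_j,p_j,d_j)_j$, and put $\Lambda_j=(\lambda(j+1),-h)$.
Then $\Lambda_{j-1}=\Lambda_jA_j$, $\Lambda_jE_j=0$ and $\Lambda_j\neq0$. Fix
$k<l$. Define $\tilde p_k=p_k$ and
\[ \tilde p_{j+1}=T_{\pi_j}(\tilde p_j,d_j)+\eta\,\Lambda_j^{\top}/|\Lambda_j|,
\qquad k\leq j<l. \]
For small $\eta$ this gives an $(\eps_0,\eta)$-trajectory. Let $p'_j$ belong to
its shadow and put $\xi_j=\tilde p_j-p'_j$, so that $|\xi_j|\leq C\eta$. Expanding
$T_{\pi_j}$ at $(p_j,d_j)$ and using $\Lambda_jE_j=0$, we find
\[ \Lambda_j\xi_{j+1}-\Lambda_{j-1}\xi_j=\eta|\Lambda_j|+O(\eta^2). \]
Summing and letting $\eta\to0$ yields
$\sum_{k\leq j<l}|\Lambda_j|\leq C(|\Lambda_{k-1}|+|\Lambda_{l-1}|)$. The right
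side is bounded, so $\sum_{j\in\Z}|\Lambda_j|$ is finite. The right side then
tends to $0$ as $k\to-\infty$ and $l\to\infty$, which is a contradiction.

Finally, suppose $F^k\to F$ in $C^1$ and each $F^k$ has a $\nu$-witness, for a
fixed $\nu$. A subsequence of these converges to a $\nu$-witness for $F$. So (3)
is an open condition. \qed
\end{proof}

\section{Generic automata}\label{sec:gen}

In this section $H$ has threshold guards. A \emph{switched orbit} is a continuous
curve in $\Omega$ that follows $F_{q(t)}$, where $q(t)$ is piecewise constant and
jumps only at points of $S$. The jumps are called \emph{switches}, and we require
finitely many of them in each bounded time interval. From now on a stay is a
maximal piece with constant mode. Each trajectory of $H$ is a switched orbit, and
singular covectors are defined as before.

\subsection{Two perturbation lemmas}

Let $Z$ be a finite dimensional manifold, and let $\Psi$ map an open subset of
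$\FF\times Z$ to $\R^k$. We assume that $\Psi$ is $C^\infty$ on each slice
$(F+W)\times Z$ with $W$ of finite dimension. We also assume that $\Psi$ and its
first derivatives, in $z$ and in each fixed direction of $\FF$, are continuous.
The maps below are built from flows and local invariant manifolds and have these
properties. Call a zero $(F,z)$ of $\Psi$ \emph{exceptional} if the full
derivative of $\Psi$ is onto there but $D_z\Psi$ is not.

\begin{lemma}\label{lem:sard}
The set of $F$ that have an exceptional zero is meagre.
\end{lemma}

\begin{proof}
At an exceptional zero choose a finite dimensional $W\subseteq\FF$ such that the
derivative along $W\times Z$ is onto. This persists on an open set containing a
closed neighborhood $\mathcal N\times Z_0$ of the zero, with $Z_0$ compact. The
set of $F\in\mathcal N$ with a zero in $Z_0$ at which $D_z\Psi$ is not onto is
closed. By Sard's theorem, in its parametric form, it meets each translate of $W$
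in a null set. So it is nowhere dense. Countably many such neighborhoods cover
the exceptional zeros. \qed
\end{proof}

If $\dim Z<k$, then every zero with a surjective full derivative is exceptional.

\begin{lemma}\label{lem:pert}
Consider an arc $\Phi_q([0,d],x)\subseteq\Omega$ with $d>0$ and $F_q(x)\neq0$.
\begin{enumerate}
\item Suppose it passes through a point $a$ exactly once, at an interior time.
Then variations of $F_q$ supported arbitrarily near $a$ produce every first order
variation of $\Phi_q(d,x)$.
\item Suppose it is embedded. Then variations of $F_q$ supported arbitrarily near
the arc produce every first order variation of the triple
\[ \bigl(F_q(x),\ \Phi_q(d,x),\ D_x\Phi_q(d,x)\bigr). \]
\end{enumerate}
\end{lemma}

\begin{proof}
A variation $Y$ of $F_q$ moves the end point by $\int_0^dM(t)Y(\Phi_q(t,x))\,dt$,
where $M(t)$ is continuous and invertible. For the first part, take for $Y$ a
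narrow bump at $a$ times an arbitrary constant vector.

For the second part, choose flow box coordinates around the whole
arc~\cite{palis}, in which $F_q$ is the first unit vector and $x=0$. Write
$y=(y_1,y^\perp)$ and let $Y(y)=\alpha(y_1)+\beta(y_1)y^\perp$ near the arc. The
triple varies by
\[ \alpha(0),\qquad \int_0^d\alpha,\qquad
\Bigl[\,\alpha(d)-\alpha(0)\ \Big|\ \int_0^d\beta\,\Bigr], \]
and these can be prescribed independently. A change of coordinates acts on the
variations by an invertible block triangular map. \qed
\end{proof}

\subsection{Excluding singular covectors}

Put $N=2n^2+2n+1$.

\begin{proposition}\label{prop:gen}
There is a residual set $\RR\subseteq\FF$ such that the following hold for each
$F\in\RR$.
\begin{enumerate}
\item No switched orbit with at least $N$ switches carries a singular covector.
\item Let a switched orbit be defined on $\R$, have finitely many switches, and
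converge in both time directions to hyperbolic equilibria in $\Omega$ of its
first and last modes. Then it carries no bounded singular covector.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:sard} to countably many maps $\Psi$, one for each choice
of the combinatorial data named below. We let $\RR$ be the complement of the
resulting meagre sets.

\smallskip\noindent\emph{Step 1: no $F_q$ vanishes on $S\cap\Omega$.} Take
$\Psi=F_q(x)$ with $x$ on one of the hypersurfaces. The full derivative is onto
and $\dim Z=n-1<n$.

\smallskip\noindent\emph{Step 2: an orbit closes up at most once.} Consider a
switched orbit from its first to its $N$-th switch, and let $V$ be the set of
points at which these switches occur. By Step~1 no stay is stationary, so the
orbit passes through $V$ finitely often. Cut it at every such passage, whether or
not the mode changes there. We call the pieces \emph{arcs}. By uniqueness of
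solutions, two arcs of the same mode whose interiors meet are equal. The interior
of an arc is injective, since otherwise the arc would return to its starting
point before its end.

Let $\mathcal A$ be the set of distinct arcs. Then $(V,\mathcal A)$ is a directed
graph, and the orbit is a walk $v_0,\dots,v_L$ that covers it. Label each vertex
by a hypersurface containing it and each arc by its mode. For this labelled graph
take as unknowns a point $x_v$ on each of these hypersurfaces and a duration
$d_a>0$ for each arc. Let
\[ \Psi=\bigl(\Phi_{q_a}(d_a,x_u)-x_v\bigr)_{a\colon u\to v}. \]
An interior point of an arc lies on no other arc of the same mode. So by
Lemma~\ref{lem:pert}(1) the full derivative is onto at the zero given by our
orbit. Moreover $\dim Z-k=(n-1)(|V|-|\mathcal A|)$. As $n\geq2$, we conclude that
$|\mathcal A|\leq|V|$.

Follow the walk, and record the number of arcs seen minus the number of vertices
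seen. This starts at $-1$. It increases exactly when a new arc leads to an old
vertex, and it never decreases. So this event happens at most once. If it never
happens, all the $v_i$ are distinct. Otherwise $v_0,\dots,v_{\alpha-1}$ are
distinct and $v_\alpha=v_\beta$ for some $\beta<\alpha$. At that moment each
vertex seen has just one outgoing arc seen. The walk therefore goes around the
cycle $v_\beta,\dots,v_\alpha$ up to some index $\gamma\geq\alpha$, at which it
ends or takes a new arc. The vertices $v_\gamma,\dots,v_L$ are then distinct.

Call a part of the walk \emph{simple} if its vertices are distinct. Its stays are
embedded, and two stays in the same mode are disjoint. The same is true of the
stays of the cycle, read cyclically, if the cycle contains a switch. For stay $i$,
with mode $q_i$, starting point $x_i$ and duration $d_i$, put
\[ f_i=F_{q_i}(x_i),\qquad y_i=\Phi_{q_i}(d_i,x_i),\qquad
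M_i=D_x\Phi_{q_i}(d_i,x_i). \]
In both situations Lemma~\ref{lem:pert}(2) lets us vary all the triples
$(f_i,y_i,M_i)$ independently. Note that $F_{q_i}(y_i)=M_if_i$.

\smallskip\noindent\emph{Step 3: a simple part with a singular covector has at
most $2n-2$ interior switches.} Otherwise we can shorten it to have $m=2n-1$
interior switches and stays $0,\dots,m$. Take as unknowns $x_0,\dots,x_{m+1}$ on
their hypersurfaces, the durations, and a unit covector $\lambda_0$. Let $\Psi$
consist of
\[ y_i-x_{i+1}\ \ (0\leq i\leq m),\qquad
\lambda_0(M_{i-1}\cdots M_0)^{-1}(f_i-M_{i-1}f_{i-1})\ \ (1\leq i\leq m). \]
The singular covector gives a zero. The $i$-th expression of the second group
involves $f_i$ with a non-zero coefficient and involves no later $f$. So the full
derivative is onto. But $\dim Z-k=2(n-1)-m<0$.

\smallskip\noindent\emph{Step 4: a singular covector passes each switch of the
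cycle at most $n-1$ times strictly between the indices $\beta$ and $\gamma$.} Let
the cycle have stays $0,\dots,m-1$, numbered from the switch in question. Then
$m\geq2$. Put
\[ M=M_{m-1}\cdots M_0,\quad b=f_0-M_{m-1}f_{m-1},\quad
P=\det(b,Mb,\dots,M^{n-1}b). \]
This $P$ is a polynomial in the entries of the $f_i$ and $M_i$. It is not the
zero polynomial, since $M$ and $b$ can take arbitrary values. Suppose $P$ vanishes
at our cycle. Then some partial derivative $P'$ of $P$, possibly $P$ itself,
vanishes there with non-zero gradient. Let $\Psi$ consist of $P'$ and the
$y_i-x_{i+1}$, with indices modulo $m$, the unknowns being the $x_i$ and $d_i$.
The full derivative is onto, while $\dim Z=mn<mn+1=k$. Hence $P\neq0$ for
$F\in\RR$.

Now suppose a singular covector passes the switch on $n$ successive turns, with
last value $\mu$. Its values there are $\mu,\mu M,\dots,\mu M^{n-1}$, and all of
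them annihilate $b$. As $P\neq0$, this forces $\mu=0$, which is impossible.

\smallskip
We can now prove the first part. Suppose the orbit of Step~2 carries a singular
covector. If the walk is simple, Step~3 allows at most $2n$ switches. Otherwise
Step~3 allows $2n-2$ interior switches on each of $v_0,\dots,v_{\alpha-1}$ and
$v_\gamma,\dots,v_L$. It follows that the cycle has at most $2n$ switches per
turn. By Step~4 at most $2n(n-1)$ switches lie strictly between $\beta$ and
$\gamma$. Adding the indices $0,\alpha-1,\gamma,L$, we count at most
\[ 2(2n-2)+2n(n-1)+4=N-1 \]
switches, a contradiction.

\smallskip\noindent\emph{Step 5: the second part.} A constant orbit at a
hyperbolic equilibrium has no bounded non-zero adjoint solution. So assume the
orbit is not constant. Let $q^\pm$ be the modes of its two tails and $o^\pm$
their limits. Neither tail is stationary, by Step~1. Let $x$ be the first switch
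point, or any point of the orbit if there is no switch. Let $d=(d_1,\dots,d_m)$
be the durations of the bounded stays and $\Theta(x,d)$ the point reached after
them.

Choose a point $a^-$ on the backward tail, strictly before $x$, that the orbit
visits only once in mode $q^-$. Any point far enough back will do. Indeed the tail
is injective, and the bounded stays in mode $q^-$ are compact and avoid $o^-$.
The forward tail, if it has the same mode, is either disjoint from the backward
tail or is a forward half of the same injective orbit. Choose $a^+$ on the forward
tail in the same way.

We use the stable manifold theorem with parameters~\cite{palis}. In an
arbitrarily small neighborhood $U^-$ of $o^-$, the local unstable manifold is the
zero set of a submersion $g^-_F$. This map depends smoothly on nearby $F$, and
only through the restriction of $F$ to $U^-$. Similarly we have $g^+_F$ on $U^+$
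for the local stable manifold of $o^+$. By second countability, a countable
collection of such charts provides arbitrarily small ones for all $F$ and all
hyperbolic equilibria. Pick charts whose closures avoid both $a^-$ and $a^+$. For
a large integer $\tau$, our orbit gives a zero of $\Psi=(\Psi^-,\Psi^+)$, where
\[ \Psi^-=g^-_F\bigl(\Phi_{q^-}(-\tau,x)\bigr),\qquad
\Psi^+=g^+_F\bigl(\Phi_{q^+}(\tau,\Theta(x,d))\bigr), \]
and $z=(x,d)$ ranges over an open subset of $\R^{n+m}$. By
Lemma~\ref{lem:pert}(1), variations near $a^-$ move $\Psi^-$ freely and do not
affect $\Psi^+$. The same holds for $a^+$ with the roles exchanged. So the full
derivative is onto.

Suppose $\lambda$ is a bounded singular covector. Its constant $h$ is zero, since
the vector field tends to zero along the tails. Tangent vectors to the unstable
manifold decay under the backward flow, so $\lambda$ annihilates them. Hence its
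value at $\Phi_{q^-}(-\tau,x)$ is $\mu^-Dg_F^-$ for a non-zero row $\mu^-$.
Likewise its value at the other end is $\mu^+Dg^+_F$. Let $\lambda_0$ be its value
at $x$. Then
\[ \mu^-D_z\Psi^-(\dot x,\dot d)=\lambda_0\dot x,\qquad
\mu^+D_z\Psi^+(\dot x,\dot d)=\lambda_0\dot x+h\sum_i\dot d_i=\lambda_0\dot x . \]
So $D_z\Psi$ is not onto and the zero is exceptional. This is excluded for
$F\in\RR$. \qed
\end{proof}

\subsection{The correspondence result}

A non-empty compact invariant set of a flow is \emph{internally chain transitive}
if, for all $\delta,\tau>0$, any two of its points are joined by a chain of orbit
segments in the set, of duration at least $\tau$ each, with jumps smaller than
$\delta$. Such sets are connected, and both limit sets of a bounded orbit are of
this kind~\cite{conley}. We call a mode $q$ \emph{tame} if every internally chain
transitive set of $F_q$ contained in $I_q$ is a hyperbolic equilibrium.

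\begin{theorem}\label{thm:main}
Let $n\geq2$ and let the guards be threshold guards. The set of $F\in\FF$ whose
modes are all tame is open. The set of $F$ with guard shadowing is contained in
it, is $C^1$-open, and is $C^\infty$-dense in it.
\end{theorem}

\begin{proof}
Let $q$ be tame for $F$, let $F^k\to F$, and let $L_k\subseteq I_q$ be internally
chain transitive for $F^k_q$. Pass to a subsequence that converges in the
Hausdorff metric. The limit is invariant for $F_q$ and internally chain
transitive, because chains with durations in $[\tau,2\tau]$ can be transferred
from $L_k$ with small additional jumps. So the limit is a hyperbolic equilibrium.
In a fixed neighborhood of it, the only invariant set of any nearby field is the
continued hyperbolic equilibrium. Hence $L_k$ is that equilibrium for large $k$,
and tameness is open.

Next let $F\in\RR$ have tame modes, and suppose a complete trajectory carries a
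bounded singular covector. By Proposition~\ref{prop:gen}(1) it has finitely many
switches. Its tails remain in the invariants of their modes, so they converge to
hyperbolic equilibria. This contradicts Proposition~\ref{prop:gen}(2). By
Theorem~\ref{thm:crit}, $F$ has guard shadowing. Density now follows from Baire's
theorem, and openness is part of Theorem~\ref{thm:crit}.

Finally suppose $F$ has guard shadowing, and let $L\subseteq I_q$ be internally
chain transitive. Each orbit in $L$ is a complete trajectory, and all its non-zero
adjoint solutions are singular. By Theorem~\ref{thm:crit} none is bounded. Now a
linear flow on a vector bundle over a compact chain recurrent base is hyperbolic
if it has no bounded orbit outside the zero section~\cite{selgrade,sacker}. So the
adjoint flow over $L$ is hyperbolic, and hence so is its dual, the variational
flow. The vector $F_q(x(t))$ is a bounded solution of the latter and must
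therefore vanish. Thus $L$ consists of hyperbolic equilibria. Being connected, it
is a single one. \qed
\end{proof}

By polynomial approximation, every automaton with threshold guards and tame modes
can therefore be approximated, near its invariants, by automata with guard
shadowing whose fields are polynomials with rational coefficients.

\section{The verification procedure}\label{sec:ltl}

Call $H$ \emph{rational} if its fields are polynomials with rational coefficients
(before the cutoff), and its guards, invariants and initial set are finite unions
of closed rational boxes. The boxes may be degenerate. The complexity bounds below
are for a fixed $H$.

\begin{theorem}\label{thm:abs}
There is a procedure that halts on a rational automaton $H$ iff $H$ has guard
shadowing. It then returns a rational $\eps_0>0$ with the following property. For
rationals $0\leq\eps<\eps+\delta\leq\eps_0$ one can construct a finite transition
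system $\KK$, with $O(\delta^{-(n+1)})$ states labelled by modes, such that
\[ L(\eps)\subseteq L(\KK)\subseteq L(\eps+\delta). \]
The edges of $\KK$ can be tested in space polynomial in the bit size of $\eps$
and $\delta$.
\end{theorem}

\begin{proof}
Fix $\nu$, the index interval and the paths. The $\nu$-witnesses are then the
points of a compact box that satisfy finitely many non-strict inequalities between
computable continuous functions. If there are none, subdivision of the box will
eventually prove it. We run these searches for all $\nu$ in parallel. By
Theorem~\ref{thm:crit}, some $\nu$ is certified iff $H$ has guard shadowing. The
proof of that theorem computes $C$ and $\eps_0$ from $\nu$.

For a mesh $\rho>0$, the states of $\KK$ are the triples $(q,x,u)$ with
$x\in\rho\Z^n\cap\Omega$ and $u\in\rho\Z\cap[-1,1]$. Here $u$ is the offset of the
observation time from the integer it represents. A state is initial if
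$q=q_{in}$ and $x$ is within $\eps+c\rho$ of $\INIT$. We put an edge from
$(q,x,u)$ to $(q',x',u')$ if there are a path $\pi$ from $q$ to $q'$ and durations
$d$ in $\rho\Z$ such that the step $(\pi,(x,u),d)$ is $(\eps+c\rho)$-legal at $0$
and
\[ |T_\pi((x,u),d)-(x',1+u')|\leq c\rho . \]
It suffices to use numerical tests that accept when these conditions hold and
reject when they fail with $2c\rho$ in place of $c\rho$. Euler's method with
$O(\log(1/\rho))$ bits provides such tests.

For $c$ large enough, rounding a run of $H^\eps$ to the mesh gives a path of
$\KK$. Conversely an infinite path from an initial state gives an
$(\eps+2c\rho,2c\rho)$-trajectory. Its shadow has the same word and is a run of
$H^{\eps+2c(1+C)\rho}$. We take $\rho=\delta/(2c(1+C))$. \qed
\end{proof}

Define the \emph{margin} $m(\psi)$ as the supremum of those $\eps\in[0,\eps_0]$
with $H^\eps\models\psi$, and as $0$ if there are none. Since $L(\eps)$ increases
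with $\eps$, for $\eps\in(0,\eps_0)$ different from $m(\psi)$ we have
$H^\eps\models\psi$ iff $\eps<m(\psi)$.

\begin{corollary}\label{cor:ltl}
Let $H$ be rational and have guard shadowing.
\begin{enumerate}
\item Given an LTL formula $\psi$ and rationals
$0\leq\eps<\eps+\delta\leq\eps_0$, one can output in polynomial space a true
statement among ``$H^\eps\models\psi$'' and ``$H^{\eps+\delta}\not\models\psi$''.
\item The margin $m(\psi)$ can be computed to within $2^{-k}$ in space polynomial
in $k$ and $|\psi|$. Hence $H^\eps\models\psi$ can be decided from the digits of
$\eps$ for all $\eps\in(0,\eps_0)$ other than $m(\psi)$.
\item For Lebesgue almost every $\eps\in(0,\eps_0)$, the set
$\{\psi\mid H^\eps\models\psi\}$ is decidable in polynomial space, using the first
$O(|\psi|)$ binary digits of $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), model check $\KK$ against $\psi$ on the fly~\cite{vw}. If $\KK$ satisfies
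$\psi$ then so does $H^\eps$. If not, the violating word belongs to
$L(\eps+\delta)$. For (2), apply (1) at $\eps=0,\delta,2\delta,\dots$ until the
second answer appears or $\eps_0$ is reached. This locates $m(\psi)$ within
$2\delta$.

For (3), there are at most $2^\ell$ formulas of bit length $\ell$. The points
within $4^{-\ell}$ of one of their margins have measure at most $2^{1-\ell}$. By
the Borel--Cantelli lemma, almost every $\eps$ has a $\kappa>0$ such that
$|\eps-m(\psi)|\geq\kappa\,4^{-|\psi|}$ for all $\psi$. Now use (2) with
$k=2|\psi|+O(1)$. \qed
\end{proof}

The construction also makes bounded verification complete for safety, up to the
tolerance. Suppose a finite trajectory of $H^\eps$ from an initial state ends in a
mode $q$. Shadowing a shortest path to $q$ in $\KK$, we see that
$H^{\eps+\delta}$ reaches $q$ within $O(\delta^{-(n+1)})$ steps.

\section{The Markov chain approximation}\label{sec:mc}

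We now let the transitions be random, in the spirit of~\cite{abate,gyori}, and ask
whether a numerical simulation samples the right distribution. We assume threshold
guards and $F\in\RR$. We also assume that dwell times lie in an interval
$[1/D,D]$, as a substitute for the bound $B$. Tameness is not needed.

A \emph{switching law with tolerance $\eps$} consists of a Borel set $X_q$ of
entry values for each mode $q$ and, for each $x\in X_q$, a probability density
$w(x;e,d)$ that is Borel in $(x,d)$. It is a density on the pairs of a transition
$e\colon q\to q'$ with $q'\neq q$ and a dwell time $d\in[1/D,D]$. Wherever $w>0$,
we require that the arc $\Phi_q([0,d],x)$ remains within $\eps$ of $I_q$ and ends
at a point of $X_{q'}$ within $\eps$ of $G_e$. This defines a Markov chain on the
entry states. Let $\mathbf P_{q,x}$ be the law of the infinite sequence of
transitions it takes from $(q,x)$.

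For $r>0$, let $w^r(x;e,d)$ be the infimum of $w(x';e,d')$ over all $x'\in X_q$
and $d'$ with $|x'-x|<r$ and $|d'-d|<r$. The law is \emph{$\kappa$-regular} if
\[ \sum_e\int w^r(x;e,d)\,\mathrm{d}d\ \geq\ 1-\kappa r
\qquad\text{for all $q$, all $x\in X_q$ and all $r>0$.} \]
As an example, take the rule of~\cite{gyori}, which is uniform on the enabled
pairs $(e,d)$. Suppose the enabled times of each transition form an interval whose
end points are uniformly Lipschitz in $x$, and that their total length is at least
a constant times $\eps$. Passing to $w^r$ shortens each interval by $O(r)$ and
changes the total length by $O(r)$. So this law is regular with
$\kappa=O(1/\eps)$.

\begin{lemma}\label{lem:tv}
For $F\in\RR$ and $D\geq1$ there are $\eps_1,C_2>0$ such that every
$\kappa$-regular switching law with tolerance at most $\eps_1$ satisfies
\[ \|\mathbf P_{q,x}-\mathbf P_{q,x'}\|_{TV}\leq C_2(1+\kappa)\,|x-x'|
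\qquad\text{for all } x,x'\in X_q. \]
\end{lemma}

\begin{proof}
Fix one of the finitely many paths $e=(e_0,\dots,e_N)$ from $q$ in which each
transition changes the mode. Let $\Theta(x,d)$ be the value reached from $x$ along
it with dwell times $d\in\R^{N+1}$. Let $\Gamma_\eps$ be the compact set of
$(x,d)$ for which the dwell times lie in $[1/D,D]$ and the invariants and guards
are met within $\eps$.

A non-zero covector that annihilates the image of $D_d\Theta$ extends to a
singular covector with $h=0$. So by Proposition~\ref{prop:gen}(1), $D_d\Theta$ is
onto on $\Gamma_0$. By compactness it is onto on $\Gamma_{\eps_1}$ for some
$\eps_1>0$. Let $\chi$ be a smooth function that equals $1$ near
$\Gamma_{\eps_1}$ and has compact support in the set where $D_d\Theta$ is onto.

Put $r=|x-x'|$ and $x_\theta=x+\theta(x'-x)$. Let $\sigma$ be the map from
$\theta=0$ to $\theta=1$ of the equation
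\[ \frac{\partial d}{\partial\theta}
=-\bigl[\chi\,(D_d\Theta)^{+}D_x\Theta\bigr](x_\theta,d)\,(x'-x), \]
where $^+$ denotes the Moore--Penrose right inverse. The right side has $C^1$ norm
$O(r)$. Hence $\sigma$ is a diffeomorphism of $\R^{N+1}$ with
$|\sigma(d)-d|<c'r$ and $\det D\sigma\geq1-c'r$, where $c'$ does not depend on the
switching law. We may assume that $(1+\kappa)r$ is positive and smaller than a
suitable constant, as otherwise the claim is trivial. For
$(x,d)\in\Gamma_{\eps_1}$ we then have $\chi=1$ along the solution, so that
\[ \Theta(x',\sigma(d))=\Theta(x,d). \]
After enlarging $c'$, the entry values $x_i$ of $(x,d)$ and $x_i'$ of
$(x',\sigma(d))$ also differ by less than $c'r$.

The first $N+1$ moves from $x$ have density
$\omega_x(e,d)=\prod_iw(x_i;e_i,d_i)$. Put
\[ \underline\omega(e,d)=(1-c'r)\prod_iw^{c'r}(x_i;e_i,d_i). \]
Clearly $\underline\omega\leq\omega_x$. Where $\underline\omega>0$, induction on
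$i$ shows that each $x'_i$ is an entry value and that
$w(x_i';e_i,\sigma(d)_i)\geq w^{c'r}(x_i;e_i,d_i)$. Therefore
\[ \underline\omega(e,d)\leq\omega_{x'}(e,\sigma(d))\det D\sigma(d). \]
It follows that the image of $\underline\omega$ under
$(e,d)\mapsto(e,\Theta(x,d))$ lies below the joint law of the path and the state
reached, both from $x$ and from $x'$. Integrating one move at a time, its mass is
at least $(1-c'r)(1-\kappa c'r)^{N+1}$. With this probability the two chains can
be coupled so that they take the same $N+1$ transitions and reach the same state.
From there they can be run together forever. \qed
\end{proof}

A \emph{simulator} is a Markov kernel that produces, from an entry state, a
transition and a new entry state. It is \emph{$(\gamma,\eta)$-accurate} if each of
its moves can be coupled with an exact move from the same state so that, with
probability at least $1-\gamma$, the transitions agree and the new values are
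within $\eta$ of each other.

\begin{theorem}\label{thm:sim}
Under the hypotheses of Lemma~\ref{lem:tv}, consider the exact chain and a
$(\gamma,\eta)$-accurate simulator started from the same distribution. The laws of
their first $K$ transitions differ in total variation by at most
\[ K\bigl(\gamma+C_2(1+\kappa)\eta\bigr). \]
\end{theorem}

\begin{proof}
Let $Y_k$ be the sequence of transitions obtained by making $k$ simulated moves
and exact moves from then on. We can couple $Y_k$ and $Y_{k+1}$ so that they share
their first $k$ moves. Outside an event of probability $\gamma$, they then take
the same transition and reach values within $\eta$. Both continue exactly, so by
Lemma~\ref{lem:tv} their laws differ by at most $\gamma+C_2(1+\kappa)\eta$. Now
sum over $0\leq k<K$. \qed
\end{proof}

Rounding each exact move to an $\eta$-net of $X_{q'}$ is a $(0,\eta)$-accurate
simulator. So there is a \emph{finite} Markov chain with
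$O\bigl((K(1+\kappa)/\delta)^n\bigr)$ states that reproduces within $\delta$ the
probability of every property of the first $K$ transitions.

The theorem also justifies the hypothesis test of~\cite{gyori} in finite
precision. Choose $\gamma$ and $\eta$ so that the bound is at most $\delta/2$. A
property that the exact chain violates with probability more than $\delta$ is then
violated by the simulator with probability more than $\delta/2$. Hence it survives
$\lceil\log\alpha/\log(1-\delta/2)\rceil$ independent simulations with probability
at most $\alpha$.

\section{Case studies}

We give two examples. The first shows that some hypothesis beyond tameness is
needed. The second shows that the criterion can be checked by hand for a
structured class, to which a genericity statement in $\FF$ would not apply.

\subsection{A thermostat with a hidden drift}

Take variables $(z,y)$ and modes $\mathit{up}$, $\mathit{down}$, $\mathit{err}$
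with the fields $(1,a)$, $(-1,a)$ and $(-z,-y)$, where $a\geq0$. All invariants
are $[0,1]\times[-1,1]$. The automaton goes from $\mathit{up}$ to $\mathit{down}$
at $z=1$, returns at $z=0$, and goes from either mode to $\mathit{err}$ at $y=1$.
It starts in $\mathit{up}$ at the origin, and $B=2$. All three modes are tame.

For $a=0$ the constant covector $(0,1)$ is singular along the periodic trajectory.
Correspondingly $H^{1/4}$ never reaches $\mathit{err}$, while for every $a>0$ the
automaton $H$ itself does. Now let $a$ be given as a computable real. A procedure
as in Corollary~\ref{cor:ltl}(1) that worked for all these automata would decide
whether $a=0$, which is impossible.

\subsection{Reaction chains with a switched input}

Suppose $F_q(x)=f(x)+(u_q,0,\dots,0)$ with pairwise distinct constants $u_q$.
Assume that on the invariants $Df$ is tridiagonal, with positive entries next to
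the diagonal. This describes a chain of reversible non-linear reactions whose
first species is supplied at a mode dependent rate. Assume also that no orbit of
$F_q$ stays in $I_q$ forever. The guards may be arbitrary compact sets.

Every complete trajectory has infinitely many switches, and a singular covector
has $\lambda_1=0$ at each of them. In reversed time the adjoint equation is a
linear system whose matrix is continuous and tridiagonal, with positive entries
next to the diagonal. By a theorem of Schwarz~\cite{schwarz}, the first component
of a non-zero solution of such a system has at most $n-1$ zeros. So
Theorem~\ref{thm:crit} shows that every automaton in this class has guard
shadowing.

\section{Conclusion}

For generic automata with threshold guards and tame modes, a tolerance on the
switching conditions absorbs every sufficiently small error in the dynamics, for
all time. When the data are rational, this can be certified and it yields finite
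abstractions all of whose behaviors are realized by exact solutions of the ODEs.
With bounded dwell times and a regular switching law, the same mechanism makes
numerical sampling of the Markov chain approximation reliable over long horizons.

Several questions remain. Our density proof uses guards that lie on
hypersurfaces. If a guard has interior, each switch adds a free parameter and the
dimension count gives nothing. Nor do we claim density within a prescribed finite
dimensional family, such as the piecewise affine automata, or give a bound on how
the constants depend on $H$. Finally, Theorem~\ref{thm:main} shows that a limit
cycle inside a mode rules out guard shadowing as we have defined it. It would be
useful to treat such modes by allowing the observation times to drift.

\end{document}
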